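# A Short Convergence Proof for Distributed Learning of Average Belief from Bounded Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two algorithms of Zhang, Liu, Liu, Liu and Başar, in which $n>1$ agents learn the average of their local means from bounded i.i.d. observations. The graphs may be undirected or directed and are repeatedly jointly (strongly) connected. Edge weights and self-weights are bounded away from zero. Under these conditions, one short induction shows that the disagreement in both algorithms is $O(1/t)$ on every sample path, and almost sure convergence follows from the law of large numbers. No result on consensus or on products of stochastic matrices is invoked. The lower bound on the weights is automatic for the directed algorithm. It is missing from the original undirected theorem, which is false without some such condition. Among the nonrandom weight sequences admitted by that theorem, the induction covers exactly those for which its conclusion holds for all bounded sample distributions.

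## 1 Introduction

Computing an average through local communication is a building block of distributed estimation, control and optimization. When the data are fixed, it can be done by repeated local averaging over undirected graphs [1–3], or by push-sum over directed graphs [4]. Zhang, Liu, Liu, Liu and Başar [5] studied the case in which each agent must estimate its own datum from a stream of samples while the averaging is under way. Their main results, Theorems 1 and 2 of [5], assert almost sure convergence to the average of the local means, and $O(1/t)$ disagreement with high probability. Their analysis passes through a consensus semi-norm, exponential stability, an input-output stability theorem and a Chernoff bound. The directed case uses two further results on push-sum.

Both algorithms are instances of dynamic average consensus, which Zhu and Martínez [6] analyzed through input-to-output stability. The closest earlier estimates are the perturbed push-sum bounds of Nedić and Olshevsky [7, Lemma 1] and of Scutari and Sun [8, Proposition 1]. The $O(1/t)$ rates below can also be deduced from these, so the contribution here is the proof and not the rate. Later analyses use absolute probability sequences [9] or a time-varying quadratic norm [10]. All of these works begin by proving, quoting or assuming that the unperturbed iteration converges geometrically.

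The present argument drops three stages of that route: (1) it does not analyze the unperturbed iteration, so it needs no contraction estimate or transition matrix; (2) it does not sum the effects of all past inputs, so it needs no convolution estimate or input-output theorem; (3) it needs no uniform lower bound on the push-sum denominators. Instead, the desired inequality is itself the induction hypothesis, and the inductive step follows a single path through the network.

Several ingredients are borrowed. The reachability argument in Lemma 1, and the fact that a gap below the maximum spreads along edges, are classical [1,2]. Comparison with a barrier is the usual device of maximum principles. Treating the undirected algorithm as push-sum with unit denominators appears in [8, Remark 1]. Subtracting a multiple of the denominators from the numerators is used for push-sum without inputs in [11,12].

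Section 2 sets up the problem, and Section 3 states the algorithms and the convergence theorems. Section 4 explains why a hypothesis must be added to [5, Theorem 1] and identifies the weakest one. Section 5 contains the proofs; those of the two theorems occupy only Sections 5.1–5.3. Section 6 concludes.

## 2 Problem Formulation

Let $\mathcal N=\{1,\dots,n\}$, $n>1$, be the set of agents. At each time $t=1,2,\dots$ they communicate over a graph $\mathbb N(t)=(\mathcal N,\mathcal E(t))$ without self-loops, where $(j,i)\in\mathcal E(t)$ means that $j$ can send to $i$. An undirected edge counts in both directions.

Agent $i$ observes an i.i.d. sequence $x_i(1),x_i(2),\dots$ with mean $\bar x_i$, its *local belief*. As in [5], there is a constant $K>0$ such that $|x_i(t)|\le K$ for all $i$ and $t$. Different agents need not be independent. Write

$$
z_i(t)=\frac1t\sum_{\tau=1}^t x_i(\tau),\qquad
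\bar z(t)=\frac1n\sum_{i=1}^n z_i(t),\qquad
\bar x=\frac1n\sum_{i=1}^n\bar x_i .
$$

Every agent is to learn the *average belief* $\bar x$. The strong law of large numbers, applied to each agent, gives

$$
\bar z(t)\to\bar x\quad\text{almost surely.}\tag{1}
$$

We say that estimates $y_i(t)$ *reach consensus at rate $O(1/t)$ with high probability* (w.h.p.) if, for some constant $C'$, the probability that $\max_{i,j}|y_i(t)-y_j(t)|\le C'/t$ tends to $1$.

Symbols without an agent index denote column vectors, $\mathbf 1$ is the all-ones vector, and vector inequalities are entrywise.

## 3 Distributed Learning Algorithms

### 3.1 Algorithms

For undirected graphs, the algorithm of [5] is

$$
y(t+1)=W(t)y(t)+z(t+1)-z(t),\qquad y(1)=x(1).\tag{2}
$$

**Assumption 1.** The matrices $W(t)=[w_{ij}(t)]$ satisfy the following.

A.1) Each $W(t)$ is symmetric and stochastic, with positive diagonal.

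A.2) If $i\ne j$ and $(j,i)\notin\mathcal E(t)$, then $w_{ij}(t)=0$.

A.3) There is $\eta\in(0,1]$ such that, for all $t$, $w_{ij}(t)\ge\eta$ whenever $i=j$ or $(j,i)\in\mathcal E(t)$. $\square$

Conditions A.1) and A.2) are those printed in [5]. Condition A.3) is the customary lower bound on weights [2,3], and the Metropolis weights suggested in [5] satisfy it with $\eta=1/n$. Its role is examined in Section 4.

For directed graphs, let $o_j(t)$ be the out-degree of agent $j$. This agent divides its values equally among itself and its out-neighbors. Accordingly, put $a_{ij}(t)=1/(1+o_j(t))$ if $i=j$ or $(j,i)\in\mathcal E(t)$, and $a_{ij}(t)=0$ otherwise. With $A(t)=[a_{ij}(t)]$, $y(1)=x(1)$ and $v(1)=\mathbf 1$, the second algorithm of [5] is

$$
\begin{aligned}
\mu(t+1)&=A(t)y(t),\qquad v(t+1)=A(t)v(t),\\
y(t+1)&=\mu(t+1)+z(t+1)-z(t).
\end{aligned}\tag{3}
$$

The estimate of agent $i$ is $\mu_i(t)/v_i(t)$.

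### 3.2 Convergence Results

One connectivity assumption serves both cases. It combines Assumptions 2 and 3 of [5].

**Assumption 2.** There is an integer $r\ge1$ such that, for every $k\ge0$, the union of $\mathbb N(kr+1),\dots,\mathbb N(kr+r)$ is strongly connected. For undirected graphs, this means connected. $\square$

For an integer $L\ge1$ and $\eta\in(0,1]$, define

$$
T=(n+1)L\eta^{-L},\qquad C=2(n+1)KT^2.\tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2, with $L=nr$ in (4), the iterates of (2) satisfy*

$$
|y_i(t)-\bar z(t)|\le C/t\qquad\text{for all } i\in\mathcal N,\ t\ge1,
$$

*on every sample path. Hence $y_i(t)\to\bar x$ almost surely for all $i$, and $\max_{i,j}|y_i(t)-y_j(t)|\le 2C/t$ always holds. In particular, consensus is reached at rate $O(1/t)$ w.h.p.* $\square$

The idea of the proof is as follows. Suppose that the errors $y_i-\bar z$ have so far stayed below a slowly falling ceiling. They sum to zero, so $L$ steps ago some agent had a nonpositive error, and its distance to the ceiling was at least the ceiling's height. A fraction $\eta^L$ of this slack reaches any given agent along one path. That fraction is enough to absorb both the new samples and the fall of the ceiling.

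**Theorem 2.** *Under Assumption 2, with $L=nr$ and $\eta=1/n$ in (4), the iterates of (3) satisfy*

$$
\left|\frac{\mu_i(t+1)}{v_i(t+1)}-\bar z(t)\right|\le \frac Ct\qquad\text{for all } i\in\mathcal N,\ t\ge1,
$$

*on every sample path. Hence $\mu_i(t)/v_i(t)\to\bar x$ almost surely for all $i$, and any two estimates at time $t+1$ always differ by at most $2C/t$.* $\square$

The theorems also bound the distance to $\bar x$ at a finite time.

**Corollary 1.** *Under the hypotheses of Theorem 1, for each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\max_i|y_i(t)-\bar x|\le \frac Ct+K\sqrt{\frac{2\log(2n/\delta)}{t}} .
$$

*Under the hypotheses of Theorem 2, the same holds for $\mu_i(t+1)/v_i(t+1)$.* $\square$

**Remark 1.** The rate $1/t$ applies to disagreement. It does not extend in general to the distance from $\bar x$, as is stated in [5, Corollary 1]. Indeed, the mean of the $y_i(t)$ is $\bar z(t)$, and if all samples are independent uniform signs, then $\sqrt{nt}\,(\bar z(t)-\bar x)$ is asymptotically standard normal.

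## 4 Effects of Vanishing Weights

Theorem 1 of [5] is printed without A.3), and in that form it is false. Take two agents that are always neighbors, with $w_{12}(t)=w_{21}(t)=1/(2(t+1)^2)$ and constant samples $x_1(t)=1$, $x_2(t)=-1$. Conditions A.1), A.2) and Assumption 2 hold, and $\bar x=0$. However,

$$
y_1(t)=-y_2(t)=\prod_{k=2}^{t}\Big(1-\frac1{k^2}\Big)=\frac{t+1}{2t}\to\frac12 .
$$

The compactness hypothesis of [5, Lemma 1] does not exclude this example, since these matrices together with $I$ form a compact set of symmetric stochastic matrices with positive diagonals.

Our proof uses A.3) and Assumption 2 only through the following property of a sequence of nonnegative matrices $A(t)=[a_{ij}(t)]$. An *$\eta$-path from $(j,s)$ to $(i,t)$* is a sequence of agents $j=i_s,i_{s+1},\dots,i_t=i$ such that $a_{i_{\tau+1}i_\tau}(\tau)\ge\eta$ for $s\le\tau<t$.

**Condition P$(L,\eta)$.** For all $i,j\in\mathcal N$ and $s\ge1$, there is an $\eta$-path from $(j,s)$ to $(i,s+L)$. Also, $a_{ii}(t)\ge\eta$ for all $i$ and $1\le t<L$. $\square$

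The next result shows that no weaker hypothesis on the weights would do. It is not used in the proofs of the theorems.

**Proposition 1.** *Let $\{W(t)\}$ be a nonrandom sequence satisfying A.1). The following are equivalent.*

1) *For all bounded samples as in Section 2, the iterates of (2) converge to $\bar x$ almost surely and reach consensus at rate $O(1/t)$ w.h.p.*

2) *The sequence $\{W(t)\}$ satisfies P$(L,\eta)$ for some integer $L\ge1$ and some $\eta\in(0,1]$.* $\square$

## 5 Analysis

### 5.1 Preliminaries

**Lemma 1.** *Suppose that Assumption 2 holds, and that $a_{ij}(t)\ge\eta$ whenever $i=j$ or $(j,i)\in\mathcal E(t)$. Then P$(nr,\eta)$ holds.* $\square$

*Proof:* Consider the set of agents that can be reached at time $\tau$ by an $\eta$-path from $(j,s)$. It never shrinks as $\tau$ increases, because a path may stay where it is. Unless it is already $\mathcal N$, it gains an agent during each block of times $kr+1,\dots,kr+r$, because some edge of that block leaves it. The times $s,\dots,s+nr-1$ contain at least $n-1$ complete blocks. $\blacksquare$

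The following lemma is the main step for both algorithms.

**Lemma 2.** *Let the matrices $A(t)$ be column stochastic and satisfy P$(L,\eta)$. Let $y(1)=z(1)$, $v(1)=\mathbf 1$ and*

$$
y(t+1)=A(t)y(t)+z(t+1)-z(t),\qquad v(t+1)=A(t)v(t).\tag{5}
$$

*Then, with $C$ as in (4), on every sample path,*

$$
|y_i(t)-\bar z(t)v_i(t)|\le \frac Ct\,v_i(t)\qquad\text{for all } i\in\mathcal N,\ t\ge1.\qquad\square
$$

*Proof:* Put $A(0)=I$, $v(0)=\mathbf 1$ and $y(0)=z(0)=0$, so that (5) also holds for $t=0$. Column stochasticity gives $\sum_i v_i(t)=n$ and $\sum_i y_i(t)=n\bar z(t)$. Thus $0\le v_i(t)\le n$, and the entries of $e(t):=y(t)-\bar z(t)v(t)$ sum to zero. By (5),

$$
e(t)=A(t-1)e(t-1)+p(t),\qquad
p(t):=z(t)-z(t-1)-\big(\bar z(t)-\bar z(t-1)\big)v(t).
$$

Since $|z_i(t)-z_i(t-1)|=|x_i(t)-z_i(t-1)|/t\le 2K/t$, we have $|p_i(t)|\le 2(n+1)K/t$.

Take as ceiling the nonincreasing function $b(t):=C/\max\{t,T\}$. For $0\le s<t\le s+L$,

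$$
|p_i(t)|\le \frac{b(s)}{T},\qquad 0\le b(s)-b(t)\le\frac LT\,b(s).\tag{6}
$$

The first bound holds because $b(s)\ge b(t)\ge C/(tT)$. The second holds because $1-b(t)/b(s)\le (t-s)/\max\{t,T\}$.

We prove by induction that $e(t)\le b(t)v(t)$. This is clear for $t=0$. Fix $t\ge1$ and an agent $i$, let $s=\max\{t-L,0\}$, and define the slack

$$
g(\tau):=b(s)v(\tau)-e(\tau),\qquad\text{so that}\qquad g(\tau+1)=A(\tau)g(\tau)-p(\tau+1).
$$

By the induction hypothesis and the monotonicity of $b$, we have $g(\tau)\ge0$ for $s\le\tau<t$.

The entries of $g(s)$ have mean $b(s)$, so some agent $j$ has $g_j(s)\ge b(s)$. If $s=0$, every agent qualifies, and we take $j=i$. Condition P$(L,\eta)$ provides an $\eta$-path $(i_\tau)$ from $(j,s)$ to $(i,t)$, the constant one if $s=0$. In each entry of $A(\tau)g(\tau)$ all terms are nonnegative, so we may keep only the term on this path:

$$
g_{i_{\tau+1}}(\tau+1)\ge \eta\, g_{i_\tau}(\tau)-b(s)/T,\qquad s\le\tau<t .
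$$

Chaining these at most $L$ inequalities, and then using $\eta^L=(n+1)L/T$, $v_i(t)\le n$ and (6), we obtain

$$
g_i(t)\ \ge\ \Big(\eta^L-\frac LT\Big)b(s)\ =\ \frac{nL}{T}\,b(s)\ \ge\ \big(b(s)-b(t)\big)v_i(t).
$$

This is the inequality $e_i(t)\le b(t)v_i(t)$, so the induction is complete. Negating all samples gives $-e(t)\le b(t)v(t)$. Finally, $b(t)\le C/t$. $\blacksquare$

### 5.2 Proof of Theorem 1

Take $A(t)=W(t)$. These matrices are doubly stochastic, so $v(t)=\mathbf 1$ for all $t$. Lemmas 1 and 2 give $|y_i(t)-\bar z(t)|\le C/t$. The remaining claims follow from (1) and the triangle inequality. $\blacksquare$

### 5.3 Proof of Theorem 2

The matrices in (3) are column stochastic, and Lemma 1 applies with $\eta=1/n$. Their diagonals are positive, so $v_i(t)>0$. By Lemma 2,

$$
\big(\bar z(t)-C/t\big)v(t)\le y(t)\le\big(\bar z(t)+C/t\big)v(t).
$$

Multiplication by the nonnegative matrix $A(t)$ preserves these inequalities and turns $y(t),v(t)$ into $\mu(t+1),v(t+1)$. Dividing the $i$th entry by $v_i(t+1)$ gives the stated bound. The remaining claims follow as in Section 5.2. $\blacksquare$

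### 5.4 Proof of Corollary 1

Hoeffding's inequality [13] for independent variables in $[-K,K]$ states that $P(|z_i(t)-\bar x_i|\ge\varepsilon)\le 2e^{-t\varepsilon^2/(2K^2)}$. Choose $\varepsilon=K\sqrt{2\log(2n/\delta)/t}$. A union bound over the agents gives $|\bar z(t)-\bar x|\le\varepsilon$ with probability at least $1-\delta$. Now apply Theorem 1 or Theorem 2. $\blacksquare$

### 5.5 Proof of Proposition 1

Statement 2) implies 1) by Lemma 2 and (1), as in Section 5.2.

Conversely, assume 1) and let all samples be independent uniform signs. Put $\Phi(t,u)=W(t-1)\cdots W(u)$, with $\Phi(t,t)=I$, and $D(t,u)=\Phi(t,u)-\frac1n\mathbf 1\mathbf 1^\top$. With $z(0)=0$, unrolling (2) gives

$$
t\big(y(t)-\bar z(t)\mathbf 1\big)=t\sum_{u=1}^tD(t,u)\big(z(u)-z(u-1)\big)=\sum_{s=1}^t H(t,s)x(s),
$$

where

$$
H(t,s)=\frac ts D(t,s)-t\sum_{u=s+1}^t\Big(\frac1{u-1}-\frac1u\Big)D(t,u).
$$

The entries of $D$ lie in $[-1,1]$, so

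$$
|H_{ij}(t,s)-D_{ij}(t,s)|\le 2(t-s)/s.\tag{7}
$$

Each $S=t(y_i(t)-\bar z(t))$ is a linear combination of independent signs, so $E[S^4]\le3E[S^2]^2$. The Paley–Zygmund inequality [14] states that $P(Z\ge E[Z]/2)\ge E[Z]^2/(4E[Z^2])$ for $Z\ge0$ with $0<E[Z^2]<\infty$. It gives $P(S^2\ge E[S^2]/2)\ge1/12$, which is also true if $S\equiv0$.

On the other hand, $\bar z(t)$ is the mean of the $y_i(t)$. Thus 1) provides $C'>0$ such that $P(|S|\le C')>11/12$ for all large $t$. The two events must intersect, so $E[S^2]\le2C'^2$. Summing over $i$ yields, for all large $t$,

$$
\sum_{s=1}^t\sum_{i,j}H_{ij}(t,s)^2\le 2nC'^2 .\tag{8}
$$

Fix an integer $m\ge32n^3C'^2$, and then an integer $L\ge(8n+1)m$ such that (8) holds for all $t>L$. For each such $t$, some $s\in\{t-m,\dots,t-1\}$ has $|H_{ij}(t,s)|\le1/(4n)$ for all $i,j$. For this $s$, the right side of (7) is at most $1/(4n)$. Hence every entry of $\Phi(t,s)$ is at least $1/(2n)$. The same is true of $\Phi(t,t-L)=\Phi(t,s)\Phi(s,t-L)$, because the last factor is column stochastic.

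The $(i,j)$ entry of $\Phi(t,t-L)$ is a sum of $n^{L-1}$ products of weights, one for each sequence of agents leading from $(j,t-L)$ to $(i,t)$. One of these products is at least $1/(2n^L)$, and therefore so is each of its factors. Condition P$(L,\eta)$ now holds with $\eta$ equal to the minimum of $1/(2n^L)$ and the finitely many positive numbers $w_{ii}(t)$, $t<L$. $\blacksquare$

## 6 Conclusion

For bounded observations, repeatedly jointly (strongly) connected graphs and weights bounded away from zero, both convergence theorems of [5] follow from a reachability argument, one induction and the law of large numbers. The $O(1/t)$ disagreement bound holds on every sample path. The constant obtained is exponential in $nr$, whereas quadratic Lyapunov arguments [3] give polynomial dependence on $n$, $r$ and $1/\eta$ for doubly stochastic weights. It would be interesting to recover that dependence with an equally short proof. The quantized algorithms of [5] have not been considered here.
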